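# Quasiconvex functions: how flat is too flat?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Where a quasiconvex function is locally constant, local information yields no separating hyperplane. We determine the number of queries that such plateaus cost, up to a polynomial factor and a power of $\log n$ in the exponent. Suppose that the target level set contains a ball of radius $r$ centered in the unit ball of $\mathbb R^n$. Suppose also that, outside this set, no flat segment pointing at the center covers a fraction $\tau\le 1/4$ of the way there. Then a deterministic method reaches the target with $\mathrm{poly}(n,\log\frac1r)\exp(\tau n\,\mathrm{polylog}\,n)$ comparisons, and with polynomially many if $\tau\le 1/(32n)$. For $r\le1/(8n)$, even randomized methods with complete local information need $\exp(\Omega(\tau n))$ queries.

We also treat the deterministic minimization, to accuracy $\varepsilon\le1/12$, of a $1$-Lipschitz convex function on $\mathbb R^n$ with a minimizer in the unit ball, from values with error $\Delta\le\varepsilon/500$. In the same sense, the exponent is $n\min\{\Delta/\varepsilon^3,\sqrt{\Delta/\varepsilon}\}$. At error levels that randomized methods handle with polynomially many queries, deterministic methods can therefore need $\exp(\Omega(\sqrt n))$.

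**Mathematics Subject Classification (2020):** 90C26, 90C56, 90C60, 52A23.

**Keywords:** Quasiconvex minimization, separation, plateaus, inexact oracles, oracle complexity.

## 1. Introduction

A cutting plane method can minimize a quasiconvex function as long as it can separate its current point from the better ones. Frenk, Gromicho and Zhang [4] show how to obtain a separator from the Dini derivative when a strict descent direction exists. They also identify the main obstacle, namely a "bad" point around which the function is constant. At such a point they propose a search that either proves optimality or finds a point from which to continue. Their paper does not bound the cost of this search, and so leaves open which functions with plateaus can be minimized efficiently. The question arises for convex functions too, since rounding the values of a convex function makes almost every point bad.

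Much is known when the values are exact and there are no plateaus. Yudin and Nemirovski derived separators from function values and from membership tests, [15, 5]. Protasov [16] minimizes a convex function with nearly $n^2$ evaluations, and Kerger [8] showed that this is nearly optimal for deterministic methods. Scheinberg and Xiong [19] obtain normal directions from comparisons.

For convex functions evaluated with error $\Delta$, the sharp results concern randomized methods. Belloni, Liang, Narayanan and Rakhlin [2] reach accuracy $\varepsilon$ in polynomial time when $\Delta$ is of order $\varepsilon/n$. Risteski and Li [18] showed that the threshold for $1$-Lipschitz functions on the unit ball is $\max\{\varepsilon^2/\sqrt n,\ \varepsilon/n\}$, up to logarithmic factors. The deterministic methods of [15, 5] tolerate sufficiently small errors, but to our knowledge the deterministic threshold has not been determined.

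This paper finds the threshold for plateaus and the deterministic threshold for errors, together with the growth of the complexity beyond each of them. Up to logarithmic factors, plateaus of relative thickness $\tau$ cost $\exp(\tau n)$ queries, and neither randomization nor derivatives reduce this exponent. For inexact values the deterministic threshold is
$$\max\{\varepsilon^3/n,\ \varepsilon/n^2\},$$
again up to logarithmic factors. Thus the admissible ratio $\Delta/\varepsilon$ is the *square* of the randomized one. At the randomized threshold every deterministic method needs $\exp(\Omega(\sqrt n))$ evaluations. An exponential cost of determinism was recently found for nonsmooth nonconvex problems, [9]. Here a cost of this kind occurs for convex functions.

In the polynomial range we use inscribed ellipsoids, [20], or subgradient steps, together with a variant of the pyramid construction of [15]. Beyond that range we give up convexity of the search region. The main geometric step, Lemma 3.4, gives an arbitrary search region coordinates in which most of it is covered by few balls, while a Gaussian vector typically lies deep inside it. This lemma uses estimates of E. Milman [13] and of Bizeul and Klartag [3]. The polynomial bounds and the lower bounds do not depend on these estimates.

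All our bounds count queries. Queries may be placed anywhere in $\mathbb R^n$, and the computation between them is not restricted.

## 2. Plateaus and inexact values

Throughout, $n\ge2$, $B$ is the Euclidean unit ball and $B(x,r)=x+rB$. For a convex body $D$ we write $h_D$ for its support function and, if $0\in\operatorname{int}D$, $\|\cdot\|_D$ for its gauge. The vector $G$ is standard Gaussian, with law $\gamma$. The letter $C$ denotes absolute constants. We put $\kappa=C\log^a(n+1)$, with the absolute constants of Theorem 3.3. Finally, "poly" denotes a quantity bounded by a fixed polynomial in $n$ and $\log(1/r)$, or in $n$ and $\log(1/\varepsilon)$.

**Definition 2.1.** Let $0<\tau\le1/4$ and $0<r\le1/2$. A quasiconvex function $f:\mathbb R^n\to\mathbb R$ is *$(\tau,r)$-thin above the level $\alpha$* if there is an $x^*\in B$ such that $f\le\alpha$ on $B(x^*,r)$ and
$$f(x+\tau(x^*-x))<f(x)\qquad\text{whenever } f(x)>\alpha. \tag{2.1}$$

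No continuity is assumed, and $f$ may be locally constant almost everywhere. A method is given $n$, $\tau$ and $r$, but not $\alpha$ or $x^*$. It must return a point with $f\le\alpha$.

**Theorem 2.2.** *The following hold for functions that are $(\tau,r)$-thin above $\alpha$.*

1. *A deterministic method finds a point with $f\le\alpha$ using $\mathrm{poly}\cdot\exp(C\kappa^2\tau n)$ comparisons of function values. If $\tau\le1/(32n)$, then $\mathrm{poly}$ comparisons suffice.*
2. *If $r\le1/(8n)$, every randomized method with success probability at least $1/2$ needs at least $2^{\tau n/4-2}-1$ queries in the worst case. This holds even if $f$ is Lipschitz and each query reveals the germ of $f$ at the query point.*

In the second problem $f:\mathbb R^n\to\mathbb R$ is convex and $1$-Lipschitz, and attains its minimum $f^*$ at some $x^*\in B$. A method can only evaluate a function $F$ with $|F-f|\le\Delta$. For every such pair $f,F$ it must return a point with $f\le f^*+\varepsilon$.

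**Theorem 2.3.** *Let $0<\varepsilon\le1/12$ and $0<\Delta\le\varepsilon/500$, and put*
$$\chi:=\min\left\{\frac{\Delta}{\varepsilon^3},\ \sqrt{\frac\Delta\varepsilon}\right\}.$$

1. *A deterministic method solves the second problem with $\mathrm{poly}\cdot\exp(C\kappa^2\chi n)$ evaluations. If $\Delta\le10^{-6}\max\{\varepsilon^3/n,\ \varepsilon/n^2\}$, then $\mathrm{poly}$ evaluations suffice.*
2. *Every deterministic method needs at least $\exp(\chi n/7000)-2$ evaluations in the worst case.*

The upper bounds are proved in Sections 4 and 5, and the lower bounds in Section 6. Each of our methods returns the queried point with the smallest observed value.

## 3. On the geometry of the search region

### 3.1. Convex regions

The first part of the next lemma is a standard consequence of John's theorem, [7]. The second adapts the argument of [20] to a shallow cut.

**Lemma 3.1.** *Let $B$ be the ellipsoid of largest volume in a convex body $L$.*

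1. *There is a set $U$ of at most $n(n+3)/2$ unit vectors with $-L\subseteq n\operatorname{conv}U$. In particular $L\subseteq nB$ and $B\subseteq n\operatorname{conv}U$.*
2. *If $|g|=1$, every ellipsoid in $L\cap\{z:\langle g,z\rangle\le1/4\}$ has volume at most $\frac{32}{33}\operatorname{vol}B$.*

*Proof.* John's theorem gives that many unit vectors $u_i$, and weights $c_i>0$, such that $\sum c_iu_i=0$, $\sum c_iu_iu_i^T=I$ and $\langle u_i,z\rangle\le1$ on $L$. For $z\in L$ we have $-z=\sum c_i(1-\langle u_i,z\rangle)u_i$. The coefficients are nonnegative and sum to $n$. This proves part 1.

For part 2, write the ellipsoid as $c+AB$ with $A$ symmetric positive definite. Put $b=|Ag|$, so that $\langle g,c\rangle+b\le1/4$. The average of the two ellipsoids lies in $L$, and hence $\det((I+A)/2)\le1$. In terms of the eigenvalues of $A$ this gives
$$\det A\le\prod_i\frac{4\lambda_i}{(1+\lambda_i)^2}.$$
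If $b<1/2$, some $\lambda_i$ is below $1/2$, and so $\det A\le8/9$.

Let now $b\ge1/2$. For a unit vector $\theta$ put $t=\langle c,\theta\rangle$ and $m=\max\{1,t+|A\theta|\}\le h_L(\theta)$. Then
$$(m-t/2)^2-t^2/4=m(m-t)\ge\theta^TA\theta .$$
Comparing support functions shows that $c/2+(A+cc^T/4)^{1/2}B\subseteq L$. Therefore $\det A\,(1+c^TA^{-1}c/4)\le1$. Since
$$c^TA^{-1}c\ge\frac{\langle g,c\rangle^2}{g^TAg}\ge\frac{(b-1/4)^2}{b}\ge\frac18,$$
the result follows. $\square$

### 3.2. Arbitrary regions

The next lemma combines the usual proof of the dual Sudakov inequality, see [10], with the use of $\varepsilon$-nets to construct inscribed polytopes, see [14].

**Lemma 3.2.** *Let $W$ be a closed symmetric convex set with $\gamma(W)\ge1/2$ in a Euclidean space of dimension at most $n$, and let $k\ge1$. There are a set $Y$ and a symmetric set $V\subseteq3W$, each with at most $Cne^{5k}$ elements, such that*
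$$\sqrt k\,B\subseteq Y+\operatorname{conv}V,\qquad W\cap B\subseteq\operatorname{conv}V.$$

*Proof.* The Cauchy–Schwarz inequality gives
$$\gamma(A+w)\ge e^{-|w|^2}\gamma(A)^2 \tag{3.1}$$
for every Borel set $A$. Choose $Y\subseteq\sqrt kB$ maximal such that the sets $y+W$ are disjoint. By (3.1), $|Y|\le4e^k$. By maximality, $\sqrt kB\subseteq Y+2(W\cap\sqrt kB)$.

Let $w\in2(W\cap\sqrt kB)$, and let $H$ be a closed halfspace containing $w$. Then $H\cap3W$ contains the translate by $w$ of a half of $W$. Hence $\gamma(H\cap3W)\ge e^{-4k}/16$ by (3.1).

The $\varepsilon$-net theorem, [6], states that for any probability measure there are $Cn\eta^{-1}\log(2/\eta)$ points of its support meeting every halfspace of measure at least $\eta$. Apply it to $\gamma$ conditioned on $3W$, with $\eta=e^{-4k}/16$, and let $V$ consist of these points and their negatives. Every closed halfspace containing $w$ meets $V$, so $w\in\operatorname{conv}V$. Both inclusions follow. $\square$

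A convex body is *isotropic* if its uniform distribution has mean zero and identity covariance. Every convex body is isotropic in suitable affine coordinates. The first estimate below is due to E. Milman [13] and the second to Bizeul and Klartag [3]. No symmetry is required, see [3].

**Theorem 3.3** ([13, 3])**.** *There are absolute constants $C,a$ such that, with $\kappa=C\log^a(n+1)\ge1$, every isotropic convex body $D\subseteq\mathbb R^n$ satisfies*
$$\mathbb E\,h_D(G)\le\kappa n,\qquad \mathbb E\|G\|_D\le\kappa .$$

We can now prove the main result of this section.

**Lemma 3.4.** *Let $S\subseteq2B$ be a Borel set with $\operatorname{vol}S\ge\operatorname{vol}(rB)$, where $r\le 1/2$, and let $k\ge1$. There are a number $M\le\mathrm{poly}\cdot e^{2k}$, a Borel set $S'\subseteq S$ of at least half the volume, a convex body $D\subseteq2B$, and new affine coordinates in which the following hold.*

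1. *$0\in\operatorname{int}D$, $\mathbb E\|G\|_D\le1$ and $B\subseteq3D$.*
2. *$S'$ is covered by $M$ balls of radius $R=C\kappa^2n/\sqrt k$.*
3. *Every closed halfspace meeting $D$ contains a part of $S'$ of volume at least $\operatorname{vol}S/M$.*
4. *The original ball $2B$ has diameter at most $\exp(\mathrm{poly})$.*

*Proof.* Write $\mu=\operatorname{vol}/\operatorname{vol}S$ and put
$$w=\frac{(r/2)^n}{4n(n+1)},\quad J=\lceil n\log_2(2/w)\rceil+1,\quad N=\lceil e^k\rceil,\quad \eta=\frac1{32JN(n+1)}.$$
For $A\subseteq S$ with $\mu(A)\ge1/2$, define
$$D(A)=\{x:\ \mu(A\cap H)\ge\eta\text{ for every closed halfspace }H\ni x\}.$$
This is a closed convex subset of $2B$.

By the centerpoint theorem, [17], there is a point such that every closed halfspace containing it holds a fraction $1/(n+1)$ of $A$. A slab of width $w$ meets $S$ in measure at most $wn(2/r)^n=1/(4(n+1))$. Hence $D(A)$ contains the ball of radius $w$ around that point. Moreover, for every $\theta$,
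$$\mu\{z\in A:\langle\theta,z\rangle>h_{D(A)}(\theta)\}\le(n+1)\eta. \tag{3.2}$$
Otherwise some closed halfspace disjoint from $D(A)$ would contain a part of $A$ of measure at least $(n+1)\eta$. A centerpoint of that part would lie both in the halfspace and in $D(A)$.

*Step 1: covering most of $A$.* Use coordinates in which $D(A)$ is isotropic, and let $R_0=C\kappa n/\sqrt k$ with $C$ large. We claim that whenever $A'\subseteq A$ and $\mu(A')\ge1/(2J)$, some ball of radius $R_0$ contains a fraction $1/(4N^2)$ of $A'$.

Suppose not. Draw $X_1,\dots,X_N$ uniformly from $A'$, independently of each other and of $G$. With probability at least $7/8$ their mutual distances exceed $R_0$. By (3.2), applied to $\pm G$, with probability at least $7/8$ we have
$$\max_{i,j}\langle G,X_i-X_j\rangle\le h_{D(A)}(G)+h_{D(A)}(-G).$$
By Theorem 3.3 and Markov's inequality, the right side is at most $16\kappa n$ with probability at least $7/8$.

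There is therefore a fixed $R_0$-separated sample for which the seminorm $\max_{i,j}\langle G,X_i-X_j\rangle$ has median at most $16\kappa n$. The mean of a Gaussian seminorm is at most $C$ times its median. By Sudakov's inequality this mean is at least $R_0\sqrt{\log N}/C$; see [10] for both facts. This contradicts the choice of $R_0$ and proves the claim.

Repeated use of the claim gives at most $8JN^2$ balls that cover $A$ except for measure at most $1/(2J)$. Let $A^+$ be the covered part.

*Step 2: trimming.* Put $A_0=S$ and $A_{j+1}=A_j^+$. Then $\mu(A_j)\ge1/2$ for $j\le J$. The bodies $D(A_j)$ decrease, and their volumes lie between those of $wB$ and $2B$. Hence for some $j<J$,
$$\operatorname{vol}D(A_{j+1})\ge\tfrac12\operatorname{vol}D(A_j).$$
Take $S'=A_{j+1}$, $D=D(A_{j+1})$ and $M=\max\{8JN^2,1/\eta\}$. Property 3 holds by definition.

In the isotropic coordinates of $D(A_j)$, its one-dimensional marginals have density at most $1$, by Lemma 5.5 of [11]. Those of $D$ then have density at most $2$, and thus variance at least $1/48$. Passing to the isotropic coordinates of $D$ therefore stretches distances by a factor of at most $7$.

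Multiply these coordinates by $\kappa$. Property 2 follows, and Theorem 3.3 gives $\mathbb E\|G\|_D\le1$. For a unit vector $\theta$ we have $\|G\|_D\ge\langle\theta,G\rangle_+/h_D(\theta)$, so $h_D(\theta)\ge(2\pi)^{-1/2}>1/3$. This proves property 1. Finally, $\mathbb Eh_D(G)\le\kappa^2n$ implies $D\subseteq3\kappa^2nB$. Since $D$ contains an original ball of radius $w$, property 4 follows. $\square$

## 4. Separating with inexact values

This section proves part 1 of Theorem 2.3. An error bound may always be increased, so we assume $\Delta\ge10^{-6}\varepsilon/n^2$.

A method cannot afford to maximize $f$ over a body. It can, however, find an approximate local maximum on the boundary, and near such a point $f$ is almost affine. In the next two results the affine coordinates are arbitrary.

**Lemma 4.1.** *Let $E$ be a convex body with $0\in\operatorname{int}E$ and $f\le f(0)+4$ on $E$, and let $0<\delta\le1/4$. For each $q\in\operatorname{bd}E$ let a symmetric set $V(q)$ of at most $M$ vectors be given, with $\|q+v\|_E\le1+\delta$ for $v\in V(q)$.*

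*Then $O(M\delta^{-1}\log(2/\Delta))$ evaluations yield a point $q\in\operatorname{bd}E$ with the following property. For $g\in\partial f(q)$ put*
$$\ell(x)=f(q)+\langle g,x-q\rangle,\quad p=\langle g,q\rangle,\quad b=\delta p+5\Delta,\quad y_v=\frac{q+v}{1+\delta}.$$
*Then $p\ge-4\Delta$, $b>0$, and every $v\in V(q)$ satisfies*
$$|\langle g,v\rangle|\le3b,\qquad f(y_v)\le\ell(y_v)+5b. \tag{4.1}$$

*Proof.* Let $A(q)=F(q)-F(0)+2\Delta$. By convexity, one endpoint of any chord through $0$ has $A(q)\ge0$. Start there. At a point $q$, evaluate $F$ at the boundary points $q_v=(q+v)/\|q+v\|_E$. These are well defined, since symmetry of $V(q)$ gives $\|q+v\|_E\ge1-\delta$. If
$$F(q_v)>F(q)+\delta A(q)+\Delta$$
for some $v$, move to $q_v$. Otherwise stop. Each move multiplies $A+\Delta/\delta$ by more than $1+\delta$, and $A\le4+4\Delta$. This gives the bound on the number of evaluations.

At the final point, with $A=A(q)\ge0$, we have
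$$f(q_v)\le f(q)+\delta A+3\Delta,\qquad f(0)\le f(q)-A+4\Delta.$$
The second inequality gives $p\ge f(q)-f(0)\ge A-4\Delta$, and hence $b>0$. Since $y_v\in[0,q_v]$,
$$f(y_v)\le f(q)+\delta A+4\Delta\le f(q)+b.$$
On the other hand,
$$f(y_v)\ge\ell(y_v)=f(q)+\frac{\langle g,v\rangle-\delta p}{1+\delta}.$$
As $\delta p\le b$, we obtain $\langle g,v\rangle\le3b$, and the same holds for $-v$. It follows that $\ell(y_v)\ge f(q)-4b$, which completes the proof. $\square$

**Corollary 4.2.** *Let $U\subseteq B$ be finite, let $0<\rho\le R$, and suppose $f\le f(0)+4$ on $\rho B$. With $O(|U|(R/\rho)^2\log(2/\Delta))$ evaluations one finds a unit vector $\theta$ such that*
$$f(z)\ge f(\rho\theta)-108\,\Delta\,(R/\rho)^2$$
*for every $z\in R\operatorname{conv}(U\cup-U)$ with $\langle\theta,z\rangle\ge2\rho$. The point $\rho\theta$ is among those evaluated.*

*Proof.* Apply Lemma 4.1 with $E=\rho B$, $\delta=(\rho/(6R))^2$ and $V(q)=\{\pm\rho\sqrt\delta\,\Pi u:u\in U\}$, where $\Pi$ is the orthogonal projection onto $q^\perp$. Put $\theta=q/\rho$.

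For $z$ as stated, $z-q=\Pi z+\beta q$ with $1\le\beta\le R/\rho$. By (4.1), $|\langle g,\Pi z\rangle|\le b/(2\delta)$. Consequently
$$f(z)-f(q)\ge\Big(\beta-\frac12\Big)p-\frac{5\Delta}{2\delta}\ge-\frac{4\Delta R}{\rho}-\frac{5\Delta}{2\delta}\ge-\frac{3\Delta}\delta. \qquad\square$$

### 4.1. Two methods that use hyperplanes

**Lemma 4.3.** *If $\Delta\le\varepsilon/(30000n^2)$, then $\mathrm{poly}$ evaluations suffice.*

*Proof.* Start with $L=2B$. In each round, normalize $L$ as in Lemma 3.1 and apply Corollary 4.2 with the set $U$ of that lemma, $R=n$ and $\rho=1/8$. Keep the part of $L$ where $\langle\theta,z\rangle\le1/4$. Every removed point satisfies $f(z)\ge f(\rho\theta)-\varepsilon/4$.

By Lemma 3.1, some point of $B(x^*,\varepsilon/4)$ is removed within $O(n\log(1/\varepsilon))$ rounds. In that round $f(\rho\theta)\le f^*+\varepsilon/2$. Choosing the output by its observed value loses at most $2\Delta$. $\square$

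**Lemma 4.4.** *If $k:=\lceil10^6n\Delta/\varepsilon^3\rceil\le n$, then $5^k$ times a polynomial in $n$ and $1/\varepsilon$ evaluations suffice.*

*Proof.* Split the coordinates into $m=\lceil n/k\rceil\le2n/k$ blocks of size at most $k$. Let $U$ be the union of $1/2$-nets of the unit spheres of these blocks, with $|U|\le m5^k$. Then $2B\subseteq R\operatorname{conv}(U\cup-U)$ for $R=4\sqrt m$. With $\rho=\varepsilon/8$, the loss in Corollary 4.2 is at most $\varepsilon/4$.

Start at $c=0$. Apply the corollary with the origin placed at $c$, and replace $c$ by $c-\rho\theta$. Suppose that $|x^*-c|\le1$ and $f(c+\rho\theta)>f^*+5\varepsilon/8$. The point $x^*+3\rho\theta$ lies in $B(c,2)$ and has value at most $f^*+3\varepsilon/8$. The corollary therefore gives
$$\langle\theta,x^*+3\rho\theta-c\rangle<2\rho .$$
Thus $\langle\theta,c-x^*\rangle>\rho$, and the step decreases $|x^*-c|^2$ by more than $\rho^2$. This cannot happen in each of the first $\lceil\rho^{-2}\rceil$ rounds. So a point of value at most $f^*+5\varepsilon/8$ is evaluated. $\square$

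### 4.2. Larger errors

**Lemma 4.5.** *For every $\Delta\le\varepsilon/500$, $\mathrm{poly}\cdot\exp(C\kappa^2n\sqrt{\Delta/\varepsilon})$ evaluations suffice.*

*Proof.* Put
$$\lambda=124\Delta/\varepsilon\le1/4,\qquad\delta=\lambda/5,\qquad s=\sqrt{\delta/32},\qquad k=1+C\kappa^2n\sqrt\lambda .$$
Here $C$ is so large that the radius in Lemma 3.4 satisfies
$$2\lambda R\le s\sqrt k/6. \tag{4.2}$$

We maintain a Borel set $S$, initially $2B$, and stop when its volume is below that of $B(x^*,\varepsilon/4)$. We shall describe a round that uses $\mathrm{poly}\cdot e^{Ck}$ evaluations and removes at least a fraction $1/M$ of $S$. All removed points will satisfy $f(z)\ge f(q)-\varepsilon/4$ for an evaluated point $q$. After $O(Mn\log(1/\varepsilon))$ rounds a point of $B(x^*,\varepsilon/4)$ has been removed, and we conclude as in Lemma 4.3.

*Step 1: a smooth body.* Apply Lemma 3.4 to $S$ and use its coordinates. Define
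$$\Phi(x)=\mathbb E\|x+G/4\|_D,\qquad E=\{x:\Phi(x)\le1/2\}.$$
The function $\Phi$ is convex and $\|x\|_D\le\Phi(x)\le\|x\|_D+1/4$. Hence
$$B/12\subseteq D/4\subseteq E\subseteq D/2.$$

Let $q\in\operatorname{bd}E$, and let $q+T$ be a supporting hyperplane of $E$ with unit normal $e$. Then $\Phi\ge1/2$ on $q+T$. If $G_T$ is the projection of $G$ onto $T$, Jensen's inequality gives
$$\mathbb E\Phi(q+sG_T)\le\mathbb E\Phi(q+sG)=\mathbb E\big\|q+\sqrt{1/16+s^2}\,G\big\|_D\le\tfrac12+2s^2 .$$
By Markov's inequality, the symmetric convex set
$$W=\{w\in T:\ \Phi(q+sw)\le\tfrac12+8s^2\ \text{ and }\ \Phi(q-sw)\le\tfrac12+8s^2\}$$
has Gaussian measure at least $1/2$ in $T$. For $w\in W$,
$$\Phi\Big(\frac{q+sw}{1+\delta}\Big)\le\frac{1/2+8s^2+\delta/4}{1+\delta}=\frac12,$$
that is, $\|q+sw\|_E\le1+\delta$.

Take the sets $Y_0,V_0$ that Lemma 3.2 gives for $W$, and put
$$V(q)=\tfrac s3V_0\cup\{\pm\tfrac\delta{12}e\}.$$
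These sets satisfy the hypothesis of Lemma 4.1. Their convex hulls contain $\frac s6\operatorname{conv}V_0+[-\frac{\delta}{24}e,\frac{\delta}{24}e]$. Adding a finite grid of mesh $\delta/24$ along $e$ to $\frac s6Y_0$, we obtain a set $Y(q)$ of size $\mathrm{poly}\cdot e^{Ck}$ with
$$\tfrac{s\sqrt k}6B\subseteq Y(q)+\operatorname{conv}V(q). \tag{4.3}$$

*Step 2: computable lower bounds.* The body $E$ lies in the original ball $2B$, so $f\le f(0)+4$ on it. Run Lemma 4.1, and let $q,g,\ell,p,b,y_v$ be as stated there. The method knows $q$ but not $g$.

Let $c_1,\dots,c_M$ be the centers of the balls covering $S'$, and put $\beta=(1-\lambda)/(1+\delta)\ge1/2$. Evaluate $F$ at all the points $y_v$ and on
$$X=\{\beta q+\beta y+\lambda c_i:\ y\in Y(q),\ i\le M\}.$$
Let $z\in S'\cap B(c_i,R)$. By (4.2) and (4.3) we can write $\lambda(z-c_i)/\beta=y-\sum_v w_vv$, with $y\in Y(q)$ and convex weights $w_v$. This means that
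$$x=\lambda z+(1-\lambda)\sum_vw_vy_v\quad\text{for some }x\in X. \tag{4.4}$$
To any representation (4.4) we attach the known number
$$\Psi=\frac1\lambda\Big(F(x)-(1-\lambda)\sum_vw_vF(y_v)-2\Delta\Big).$$
Convexity gives $f(z)\ge\Psi$. In the other direction, $f(x)\ge\ell(x)$ and (4.1) give
$$\Psi\ge\ell(z)-\frac{5b+4\Delta}\lambda=\ell(z)-p-\frac{29\Delta}\lambda . \tag{4.5}$$

*Step 3: removal.* Remove from $S$ every $z$ that has a representation (4.4) with $\Psi\ge F(q)-30\Delta/\lambda$. The points having such a representation form a finite union of polytopes. They satisfy
$$f(z)\ge f(q)-31\Delta/\lambda=f(q)-\varepsilon/4.$$
If $z\in S'$ and $\langle g,z-2q\rangle\ge0$, then $\ell(z)\ge f(q)+p$, so $z$ is removed by (4.5). Since $2q\in D$, property 3 of Lemma 3.4 shows that at least a fraction $1/M$ of $S$ is removed. $\square$

*Proof of Theorem 2.3, part 1.* If $\chi=\sqrt{\Delta/\varepsilon}$, or if $\Delta/\varepsilon^3>10^{-6}$, then $\sqrt{\Delta/\varepsilon}\le10^6\chi$ and Lemma 4.5 gives the general bound. Otherwise $\varepsilon^4>\Delta/\varepsilon\ge10^{-6}/n^2$. Then $1/\varepsilon\le C\sqrt n$, and Lemma 4.4 gives it.

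For the polynomial bound, use Lemma 4.3 when $\varepsilon\le n^{-1/2}$, and Lemma 4.4 with $k=1$ when $\varepsilon>n^{-1/2}$. $\square$

## 5. How to leave a plateau

In this section $f$ is $(\tau,r)$-thin above $\alpha$. Exact comparisons provide a membership test for a strict lower level set. Once a ball inside that set is known, the following form of the Yudin–Nemirovski theorem applies.

**Lemma 5.1** ([5, Theorems 4.3.2 and 4.4.4])**.** *Let $K$ be convex with $B(c,\rho)\subseteq K\subseteq B(c,R)$, where $c,\rho,R$ are known. Let $v\in B(c,R)\setminus K$ and $0<\omega\le R$. A deterministic method finds a unit vector $g$ with $\langle g,z-v\rangle\le\omega$ on $K$. Its number of membership tests is polynomial in $n$, $\log(R/\rho)$ and $\log(R/\omega)$.*

To obtain this form, apply weak separation to $v+\frac\omega{2R}(v-c)$, which is at distance at least $\omega\rho/(2R)$ from $K$.

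The difficulty is thus to find a ball below the plateau. The next lemma tells us where to look.

**Lemma 5.2.** *Suppose that $f\le t$ on a set $P$, where $t>\alpha$. Then $f<t$ on $(1-\tau)P+\tau x^*$. Also, $f<t$ on $(1-2\tau)P+2\tau z$ for every $z\in B(x^*,r/2)$.*

*Proof.* Let $K=\{f\le t\}$ and $y\in K$. If $f(y)>\alpha$, then $f((1-\tau)y+\tau x^*)<t$ by (2.1). If $f(y)\le\alpha$, the same holds by quasiconvexity. So $f<t$ on $(1-\tau)K+\tau x^*$.

For the second assertion write $z=(x^*+w)/2$ with $w\in B(x^*,r)\subseteq K$. It remains to note that $(1-2\tau)P+\tau w\subseteq(1-\tau)K$. $\square$

*Proof of Theorem 2.2, part 1.* In analyzing a round we may assume that all values met so far exceed $\alpha$, since otherwise the output is already correct. Write $e_1,\dots,e_n$ for the unit vectors of the current coordinates.

*The case $\tau\le1/(32n)$.* Maintain a convex body $L\supseteq B(x^*,r)$, initially $2B$, and normalize it as in Lemma 3.1. Let $P=\frac18\operatorname{conv}U$. Let $v$ be a point of $\frac18U$ with the largest value, and put $t=f(v)$. Then $f\le t$ on $P$.

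Since $-x^*\in8nP$, we have $0\in\tau x^*+\frac12(1-\tau)P$. Also $B/(32n)\subseteq\frac12(1-\tau)P$. Hence the points $\pm e_i/(32n)$ lie in $\tau x^*+(1-\tau)P$. Compare their values with $t$.

If one of these values is at least $t$, Lemma 5.2 proves that $t\le\alpha$, and we stop. Otherwise $K=\{f<t\}\cap nB$ contains $B/(32n^{3/2})$. Lemma 5.1, with $\omega=1/8$, then gives a unit vector $g$ with $\langle g,z\rangle\le1/4$ on $K$. This cut preserves $B(x^*,r)$. By Lemma 3.1, a value at most $\alpha$ is met within $O(n\log(1/r))$ rounds.

*The general case.* Put $\lambda=2\tau\le1/2$, $Z=B(x^*,r/2)$ and $k=1+C\kappa^2\tau n$. Here $C$ is so large that the radius in Lemma 3.4 satisfies $\lambda R\le\sqrt k/96$. Maintain a Borel set $S\supseteq Z$, initially $2B$, and stop when $\operatorname{vol}S<\operatorname{vol}Z$.

Apply Lemma 3.4 and use its coordinates. By Markov's inequality, $W=4(D\cap-D)$ has $\gamma(W)\ge1/2$. Divide the sets of Lemma 3.2 by $24$. This gives a set $Y$ and a symmetric set $V\subseteq D/2$ such that $P=\operatorname{conv}V$ satisfies
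$$B/24\subseteq P,\qquad \tfrac{\sqrt k}{24}B\subseteq Y+P.$$
Let $v\in V$ have the largest value, and put $t=f(v)$.

Let $c_j$ be the centers of the balls covering $S'$. By the choice of $k$, for every $z\in S'$ the set $\lambda z+\frac12(1-\lambda)P$ contains one of the points
$$x=\lambda c_j+\tfrac12(1-\lambda)y,\qquad y\in Y.$$
Let $X$ consist of those points $x$ that occur in this way. If $x$ belongs to $z$, then all the points $x\pm e_i/100$ lie in $\lambda z+(1-\lambda)P$. For every $x\in X$, compare these $2n$ values with $t$. There are two cases.

1. For every $x\in X$, one of the values is at least $t$. Then Lemma 5.2 gives $S'\cap Z=\emptyset$, and we remove $S'$.
2. For some $x\in X$, all the values are below $t$. Then $\{f<t\}$ contains $B(x,1/(100\sqrt n))$. Intersect this level set with a ball around $x$ that contains the original $2B$. By property 4, a radius $\exp(\mathrm{poly})$ is enough. Lemma 5.1, with $\omega=1/10$, gives a unit vector $g$ such that the halfspace $\{z:\langle g,z-v\rangle\ge1/6\}$ misses $Z$. We remove this halfspace. It meets $D$, because $v+g/6\in D$.

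In either case $Z$ is preserved and at least a fraction $1/M$ of $S$ is removed. Hence a value at most $\alpha$ is met within $O(Mn\log(1/r))$ rounds. Each round costs $\mathrm{poly}\cdot e^{Ck}$ comparisons. $\square$

The theorem also provides approximate separators at bad points, which is the problem raised in [4].

**Corollary 5.3.** *Let $f$ be $(\tau,r)$-thin above $\alpha$ with $\tau\le1/8$. A deterministic preprocessing with $\mathrm{poly}\cdot\exp(C\kappa^2\tau n)$ comparisons, or $\mathrm{poly}$ comparisons if $\tau\le1/(64n)$, achieves the following. For any $x_0\in2B$ with $f(x_0)>\alpha$ and any $0<\omega<1$, one can find a unit vector $g$ with*
$$\langle g,z-x_0\rangle\le\omega\quad\text{for all }z\in2B\text{ with }f(z)<f(x_0).$$
*The number of further comparisons is polynomial in $n$, $\log(1/r)$ and $\log(1/\omega)$.*

*Proof.* Let $\tilde f(x)$ be the largest of the values $f(x\pm\frac r2e_i)$. By Lemma 5.2, $\tilde f$ is $(2\tau,r/2)$-thin above $\alpha$. Theorem 2.2 gives a point $c$ with $\tilde f(c)\le\alpha$, so $f\le\alpha$ on $B(c,r/(2\sqrt n))$. All queries of the method have norm at most $\exp(\mathrm{poly})$, and in particular so does $c$. Apply Lemma 5.1 to $\{f<f(x_0)\}\cap B(c,|c|+2)$. $\square$

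**Corollary 5.4.** *In the setting of Theorem 2.3, suppose that $F=\varphi\circ f$ with $\varphi$ nondecreasing. Then a deterministic method needs only $\mathrm{poly}\cdot\exp(C\kappa^2n\Delta/\varepsilon)$ evaluations, and $\mathrm{poly}$ evaluations if $\Delta\le\varepsilon/(128n)$.*

*Proof.* The function $F$ is quasiconvex. Put $\alpha=f^*+\varepsilon/2+\Delta$ and $\tau=4\Delta/\varepsilon$. Then $F\le\alpha$ on $B(x^*,\varepsilon/2)$. If $F(x)>\alpha$, convexity gives $f(x+\tau(x^*-x))<f(x)-2\Delta$, so $F$ satisfies (2.1). Finally, $F\le\alpha$ implies $f\le f^*+\varepsilon$. $\square$

For instance, let $\varepsilon\le \min\{n^{-1/4},1/12\}$ and $\Delta=\varepsilon/(500n)$. With correctly rounded values, polynomially many evaluations suffice. With arbitrary errors of the same size, a deterministic method needs $\exp(\Omega(\sqrt n))$.

## 6. Examples that cannot be minimized faster

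### 6.1. A plateau on the simplex

*Proof of Theorem 2.2, part 2.* Let $s=\lfloor\tau n/4\rfloor$. We may assume $s\ge1$. Put $\Sigma=\{x\ge0:\sum_ix_i\le1\}$. For $I\subseteq\{1,\dots,n\}$ with $|I|=s$, define
$$K_I=\{x\in\Sigma:\ x_i\ge\tau/(2s)\text{ for }i\in I\},\qquad f_I(x)=\operatorname{dist}(x,\Sigma)-\operatorname{dist}(x,\mathbb R^n\setminus K_I).$$
This function is Lipschitz. Its lower level sets are outer parallel sets of $\Sigma$ or inner parallel sets of $K_I$, so it is quasiconvex.

Let $x^*=\frac1{2s}\mathbf 1_I+\frac1{4n}\mathbf 1$ and $\alpha=-1/(8n)$. Then $B(x^*,1/(4n))\subseteq K_I$, so $f_I\le\alpha$ on $B(x^*,r)$. Condition (2.1) is checked in three cases.

1. Outside $\Sigma$, the step towards $x^*$ reduces the distance to $\Sigma$.
2. From $\Sigma\setminus K_I$, the step ends in the interior of $K_I$.
3. Inside $K_I$, the function is convex and $f_I(x^*)<\alpha$.

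Now choose $I$ uniformly at random. A point of $\Sigma$ has at most $2s/\tau\le n/2$ coordinates that are at least $\tau/(2s)$. So any fixed point lies in $K_I$ with probability at most $2^{-s}$. Outside the closed set $K_I$, the germ of $f_I$ is that of $\operatorname{dist}(\cdot,\Sigma)$.

Fix the random choices of a method with $N$ queries and run it on $\operatorname{dist}(\cdot,\Sigma)$. It can succeed on $f_I$ only if one of these queries, or the output, lies in $K_I$. Its average success probability is therefore at most $(N+1)2^{-s}$. This gives $N+1\ge2^{s-1}$. $\square$

### 6.2. A tilted bowl

The next example tilts the tangent planes of a round function in a direction that the queries have missed. Arguments that retain only the tangent planes at finitely many points also occur in the volume lower bound of Bárány and Füredi [1] and in Matoušek's lower bound for weak nets [12].

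*Proof of Theorem 2.3, part 2.* Put
$$\omega=\sqrt{\chi/1728}\le\tfrac1{41},\qquad \Lambda=\min\{\tfrac12,\varepsilon/\omega\},\qquad\rho=24\varepsilon/\Lambda.$$
Then $\Lambda\omega\le\varepsilon$ and $24\varepsilon\omega\le \Lambda$. The latter inequality says that $\omega\rho\le1$. Answer all queries with the differentiable convex function
$$h(x)=\begin{cases}\Lambda|x|^2/(2\rho)&\text{if }|x|\le\rho,\\ \Lambda(|x|-\rho/2)&\text{otherwise.}\end{cases}$$

Suppose that a deterministic method makes at most $N$ queries, where $N+2\le\exp(n\omega^2/4)$. Let $Q$ consist of its queries, its output and the origin. For a uniformly random unit vector $u$ and a fixed $d$, the inequality $|\langle u,d\rangle|>\omega|d|$ has probability at most $2e^{-n\omega^2/2}$. Hence there is a unit vector $u$ with
$$|\langle u,q-q'\rangle|\le\omega|q-q'|\qquad\text{for all }q,q'\in Q. \tag{6.1}$$

For $q\in Q$ put $a_q=6\varepsilon$ if $|q|\le\rho/2$, and $a_q=0$ otherwise. Define
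$$\ell_q(x)=h(q)+\langle\nabla h(q)-a_qu,\ x-q\rangle,\qquad f=\max\Big\{-2\varepsilon,\ \max_{q\in Q}\ell_q\Big\}.$$
This function is convex, with Lipschitz constant at most $\Lambda+6\varepsilon\le1$.

We first show that $u$ minimizes $f$. Since $\nabla h(q)$ is parallel to $q$, (6.1) gives $\langle\nabla h(q),u\rangle\le\varepsilon$. The number $h(q)-\langle\nabla h(q),q\rangle$ is always nonpositive. For $|q|>\rho/2$ it is at most $-\Lambda\rho/8=-3\varepsilon$, and so $\ell_q(u)\le-2\varepsilon$. For $|q|\le\rho/2$ we have
$$\ell_q(u)\le\varepsilon-6\varepsilon(1-\omega\rho/2)\le-2\varepsilon .$$
Thus $f^*=f(u)=-2\varepsilon$.

Next we compare $f$ with $h$ on $Q$. Clearly $f\ge h$ there. Let $q,q'\in Q$ and $t=|q-q'|$. If $a_q=0$, then $\ell_q(q')\le h(q')$. If $|q|\le\rho/2$, consider
$$h(q')-h(q)-\langle\nabla h(q),q'-q\rangle .$$
This equals $\Lambda t^2/(2\rho)$ for $t\le\rho/2$. By convexity it is at least $\Lambda t/4\ge6\varepsilon\omega t$ for $t\ge\rho/2$. Therefore (6.1) gives
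$$\ell_q(q')-h(q')\le\max_{t\ge0}\Big(6\varepsilon\omega t-\frac{\Lambda t^2}{2\rho}\Big)=\frac{432\,\varepsilon^3\omega^2}{\Lambda^2}=\max\{1728\,\varepsilon^3\omega^2,\ 432\,\varepsilon\omega^4\}\le\Delta .$$

So the function $F$ that equals $h$ on $Q$ and $f$ elsewhere is an admissible oracle for $f$. With this oracle the method makes the same queries and returns the same point. That point has $f\ge h\ge0=f^*+2\varepsilon$, so the method fails. A correct method must therefore have $N+2>\exp(\chi n/6912)$. $\square$

We do not know whether the factor $\kappa^2$ can be removed from the exponents in Theorems 2.2 and 2.3.
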